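# The Cost of Projecting the Hessian in Simultaneous Perturbation Newton Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The three-simulation Hessian estimate of Bhatnagar and Prashanth is not symmetric, and its Sherman–Morrison inverse is projected onto the symmetric positive definite matrices before use. We determine what this projection costs. Consider a quadratic objective in $N$ parameters, measured with Gaussian noise at small perturbations of a nominal parameter, whose Hessian $A$ has prescribed positive eigenvalues up to a factor of two. When the noise is large relative to the perturbations, the minimax number of simulations needed to obtain an accurate Newton gain is proportional to $\operatorname{tr}A^{-2}$, and the unprojected recursion attains it. For symmetric gains it is proportional to $\|A^{-1}\|\operatorname{tr}A^{-1}$, even with adaptive simulations. This can be larger by a factor of order $\sqrt N$. At fixed accuracy, the larger bound applies, up to logarithmic factors, to every gain that never points uphill. The analysis rests on a dimension-free Gaussian comparison for minors of matrices built from rank-one updates.

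**Keywords** Newton algorithms · Simultaneous perturbation · Sherman–Morrison lemma · Nonsymmetric gain · Minimax lower bounds

## 1 Introduction

In simulation optimization, the derivatives of the objective must be inferred from noisy function values. The simultaneous perturbation method of Spall [1] obtains a gradient estimate from two simulations in any dimension $N$. A Newton version using four simulations appears in [2], and versions for average cost objectives in [3]. These schemes multiply the gradient estimate by an estimate of the inverse Hessian, which we call the *gain*.

Bhatnagar and Prashanth [4] introduced a balanced three-simulation Hessian estimate. It uses two independent perturbation vectors, so each update has rank one and is in general not symmetric. Their second algorithm maintains the exact inverse through the Sherman–Morrison lemma. It then applies a projection $\Gamma$ onto the symmetric positive definite matrices in order to secure descent.

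Later work has developed other perturbations [5], cheaper implementations [6], and estimates with smaller bias or variance [7, 8]. The recent analyses in [9, 10] control the Hessian error in the Frobenius norm. All of these work with symmetric matrices.

In this paper, we ask whether the matrix computed in [4] is a better gain *before* it is projected. Let $A$ be the Hessian, and put
$$Q(A):=\operatorname{tr}A^{-2},\qquad S(A):=\|A^{-1}\|\operatorname{tr}A^{-1},$$
so that $Q(A)\le S(A)\le\sqrt N\,Q(A)$. We obtain the following results.

- The unprojected inverse is an accurate gain after a number of simulations proportional to $Q(A)$ times the second moment of a second difference (Theorem 4.1). The measurement errors need only have small bias and bounded variance. The parameter may move meanwhile.
- For quadratic objectives with Gaussian noise and small perturbations, this is minimax optimal. For symmetric gains the optimal rate is $S(A)$ (Theorem 4.2). Thus no choice of estimator or projection recovers the loss.
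- In the same model, at fixed accuracy, every gain that never points uphill needs the rate $S(A)$, up to logarithmic factors.

For some spectra there is consequently a budget at which the unprojected gain is almost as good as the exact inverse Hessian, while no symmetric gain improves on a scalar step-size by more than a constant factor in the worst case (Corollary 5.1).

The closest earlier observation is due to Chen, Cheng and Fan [11]. They showed that asymmetric noise reduces the bias of the leading eigenvalue of a low-rank matrix. Corrections for the bias in inverting a noisy positive definite matrix are studied in [12]. These works concern particular estimators, and we know of no earlier separation from all symmetric ones.

Bounding a spectral radius through second moments of the characteristic polynomial is the method of [13]; see also [14] and the dimension-free bound for products in [15]. That determinants are affine in rank-one terms is exploited in [16, 17]. A Gaussian comparison for Hermitian martingales appears in [18]. Our comparison treats non-Hermitian martingales with dependent entries. The lower bounds combine Assouad's method [19] with Marton's coupling [20].

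Section 2 sets up the problem and Sect. 3 describes the algorithms. The proofs occupy Sect. 4. An example follows in Sect. 5, and Sect. 6 concludes.

## 2 The Framework

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letters $c,C$ denote positive absolute constants. Throughout, $G$ is an $N\times N$ matrix of independent standard normal variables.

Let $A$ be symmetric positive definite, $B:=A^{-1}$, $g\ne0$ and $x:=Bg$. We judge a gain $M\in\mathbb R^{N\times N}$ by its performance on
$$J(\theta)=g^T\theta+\tfrac12\theta^TA\theta. \tag{1}$$
Let $K:=I-MA$, and let $r(M)$ be the spectral radius of $K$. Started at $0$, the iteration $\theta_t=\theta_{t-1}-M\nabla J(\theta_{t-1})$ has error $K^tx$.

With noisy gradients one uses $\theta_t=\theta_{t-1}-t^{-1}M(\nabla J(\theta_{t-1})+\xi_t)$. We take the noise covariance to be a multiple of $I$, as it is at the minimizer for gradient estimates with independent $\pm1$ perturbations. Suppose all eigenvalues of $MA$ have real part above $1/2$. Then the asymptotic covariance is proportional to the solution $V$ of
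$$(MA-\tfrac12I)V+V(MA-\tfrac12I)^T=MM^T; \tag{2}$$
see [21, Chap. 10]. The asymptotic excess cost, relative to that of the exact gain $B$, is therefore
$$R(M):=\operatorname{tr}(AV)/\operatorname{tr}B.$$
If the eigenvalue condition fails, we set $R(M):=\infty$.

**Definition 2.1** For $0<\varepsilon\le1$, we call $M$ an *$\varepsilon$-Newton gain* if
$$r(M)\le\varepsilon,\qquad \|K^tx\|\le\varepsilon^t\|x\|\quad\forall t\ge1,\qquad R(M)\le1+\varepsilon^2. \tag{3}$$
We call $M$ a *descent gain* if $z^TMz\ge0$ for all $z\in\mathbb R^N$.

Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $0<\lambda_1\le\dots\le\lambda_N$. Write $Q:=Q(\Lambda)$, $S:=S(\Lambda)$ and $\kappa:=\lambda_N/\lambda_1$. Let $\mathcal A$ be the set of symmetric matrices whose $i$th smallest eigenvalue lies in $[\lambda_i/2,2\lambda_i]$ for every $i$. The minimax results use the following model.

**Assumption 2.1** *The objective is (1) with $A\in\mathcal A$. The $k$th simulation returns $J(\vartheta_k)$ plus independent normal noise of mean zero and variance $\sigma^2>0$. A procedure knows $\Lambda$, $g$ and $\sigma$. It may choose $\vartheta_k$ adaptively and at random, subject to $\mathbb E\,\vartheta_{k,i}^4\le16\delta^4$ for all $k$, $i$ and $A$.*

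Let $n_{\rm all}(\varepsilon)$ be the least number of simulations with which some procedure returns an $\varepsilon$-Newton gain with probability at least $3/4$, for all $A\in\mathcal A$ and $g\neq0$. Define $n_{\rm desc}(\varepsilon)$ and $n_{\rm sym}(\varepsilon)$ by also requiring a descent gain or a symmetric gain, respectively.

*Remark 2.1* Second differences of (1) do not depend on the base point. Hence the gains of [2, 4, 5] have the same law as if the parameter stayed at $0$. They fall under Assumption 2.1 whenever each coordinate is perturbed by at most $2\delta$.

## 3 The Algorithms

### 3.1 Algorithm SM

This is the Sherman–Morrison recursion of [4] without $\Gamma$. Fix an invertible $H(0)$, let $M(0):=H(0)^{-1}$, and choose deterministic step-sizes $c(n)\in\,]0,1[$. Iteration $n\geq1$ is as follows.

**Step 1** Draw $\Delta=\Delta(n)$ and $\hat\Delta=\hat\Delta(n)$, and let $u:=\Delta+\hat\Delta$. Obtain estimates $Z^{++},Z^{--},Z^o$ of the objective at $\theta(n)+\delta u$, $\theta(n)-\delta u$ and $\theta(n)$.

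**Step 2** Set $\ell(n):=(Z^{++}+Z^{--}-2Z^o)/(2\delta^2)$.

**Step 3** With $M=M(n-1)$, set
$$M(n)=\frac1{1-c(n)}\left(M-\frac{c(n)\ell(n)\,M\Delta\hat\Delta^TM}{1-c(n)+c(n)\ell(n)\,\hat\Delta^TM\Delta}\right).$$

An iteration takes $O(N^2)$ operations, and $M(n)$ is the inverse of
$$H(n)=(1-c(n))H(n-1)+c(n)\ell(n)\Delta(n)\hat\Delta(n)^T. \tag{4}$$
Let $\mathcal F(n)$ denote the history through iteration $n$.

**Assumption 3.1** *The entries of $\Delta(n),\hat\Delta(n)$ are independent uniform signs, independent of $\mathcal F(n-1)$. Given $\mathcal F(n-1),\Delta(n),\hat\Delta(n)$, the error $\eta(n):=\ell(n)-\frac12u^TAu$ has mean at most $b$ in absolute value and second moment at most $\nu^2$.*

*Remark 3.1* For (1) with the noise of Assumption 2.1, one has $b=0$ and $\nu^2=3\sigma^2/(2\delta^4)$ under any nonanticipative $\theta(n)$. For other objectives, $b$ absorbs the variation of the Hessian and the bias of the simulations.

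*Remark 3.2* The factor 2 in the denominator of Step 2, absent in [4], makes the mean $A$ rather than $2A$. The denominator in Step 3 is almost surely nonzero if the conditional law of $\eta(n)$ has no atoms. We state our results for $H(n)^{-1}$ and do not need this condition.

### 3.2 Algorithm HD

This batch scheme supplies upper bounds at every noise level. Hadamard perturbations were used for gradient estimation in [22]. Let $p\in[N,2N[$ be a power of two. Let $U$ consist of $N$ rows of a Hadamard matrix of order $p$, and let $u_1,\dots,u_p$ be its columns.

**Step 1** For each ordered pair $(i,j)$, add the measurements at $\pm\delta(u_i+u_j)$, subtract those at $\pm\delta(u_i-u_j)$, and divide by $4\delta^2$. Average $k$ repetitions to obtain $Z_{ij}$.

**Step 2** Set $H:=UZU^T/p^2$. Return $H^{-1}$ or, in the symmetric version, $2(H+H^T)^{-1}$.

This uses $n=4kp^2$ simulations. Under Assumption 2.1, the $Z_{ij}$ are independent normal variables with means $u_i^TAu_j$ and variance $\sigma^2/(4k\delta^4)$. Since $UU^T=pI$,
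$$H\overset{d}{=}A+\frac{\sigma}{\delta^2\sqrt n}\,G. \tag{5}$$

## 4 Convergence Analysis

### 4.1 Analysis of Algorithm SM

At the budgets of interest, $\|B(H-A)\|$ need not be small. We therefore work with minors instead of norms, and begin with a formula for $R$.

**Lemma 4.1** *Let $M=H^{-1}$ and $P:=B(H-A)$. Then $R(M)<\infty$ if and only if $P$ has spectral radius below one. In that case,*
$$R(M)\operatorname{tr}B=\sum_{m\ge0}\|A^{1/2}P^mB\|_F^2 .$$

*Proof* We have $MA=(I+P)^{-1}$, and $\operatorname{Re}(1+z)^{-1}>1/2$ exactly when $|z|<1$. Multiplying (2) by $I+P$ on the left and by its transpose on the right gives $V-PVP^T=B^2$. Hence $V=\sum_{m\geq0}P^mB^2(P^m)^T$. □

For $Y\in\mathbb R^{N\times N}$, define
$$d(z):=\det(I+zBY),\qquad F(z):=\operatorname{adj}(I+zBY)\,zBY=d(z)I-\operatorname{adj}(I+zBY).$$
The three polynomials
$$d(z)-1,\qquad F(z)x/\|x\|,\qquad A^{1/2}F(z)B/\sqrt{\operatorname{tr}B} \tag{6}$$
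vanish at $z=0$. Let $f(Y)$ be the real vector that lists all entries of their coefficients, with the coefficient of $z^m$ multiplied by $(4/\varepsilon)^m$.

**Lemma 4.2** *If $\|f(Y)\|\le1$, then $A+Y$ is invertible and its inverse is an $\varepsilon$-Newton gain.*

*Proof* Let $P=BY$ and $|z|\le2/\varepsilon$. By the Cauchy–Schwarz inequality, each polynomial in (6) has Euclidean or Frobenius norm at most
$$\Big(\sum_{m\ge1}(\varepsilon|z|/4)^{2m}\Big)^{1/2}\le\frac{\varepsilon|z|}{2\sqrt3}.$$
In particular, $|d(z)|\ge1-1/\sqrt3$. Thus $A+Y=A(I+P)$ is invertible, and $P$ has spectral radius below $1/2$. Since $(I+zP)^{-1}P=F(z)/(zd(z))$ and $2(\sqrt3-1)>1$,
$$\|(I+zP)^{-1}Px\|\le\varepsilon\|x\|,\qquad \|A^{1/2}(I+zP)^{-1}PB\|_F^2\le\varepsilon^2\operatorname{tr}B. \tag{7}$$
Parseval's identity on $|z|=1$ and Lemma 4.1 give $R(M)\le1+\varepsilon^2$.

Next, $K=(I+P)^{-1}P$ and $I-wK=(I+P)^{-1}(I+(1-w)P)$. For $|w|\le1/\varepsilon$ we have $|1-w|\le2/\varepsilon$, so $I-wK$ is invertible. Hence $r(M)\le\varepsilon$. On the same disc,
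$$\sum_{t\ge0}w^tK^{t+1}x=(I+(1-w)P)^{-1}Px.$$
Cauchy's estimate and (7) give $\|K^{t+1}x\|\le\varepsilon^{t+1}\|x\|$. □

**Lemma 4.3** *For $t>0$ and $y:=16tQ(A)/\varepsilon^2$,*
$$\mathbb E\|f(\sqrt t\,G)\|^2\le\sum_{m\ge1}(2m+1)y^m.$$
*For $y\le1/16$, the right side is at most $3.5y$.*

*Proof* By orthogonal invariance, take $B=\operatorname{diag}(b_1,\dots,b_N)$. Let $Y=G$, and write $b_{\mathcal I}:=\prod_{i\in\mathcal I}b_i$.

The coefficient of $z^m$ in $d$ is $\sum_{|\mathcal I|=m}b_{\mathcal I}\det G_{\mathcal I\mathcal I}$. Terms with different row sets are orthogonal, as one sees by changing the sign of a row. The second moment is thus $m!\sum_{|\mathcal I|=m} b_{\mathcal I}^2\le Q(A)^m$.

By Cramer's rule, for any vector $a$, the coefficient of $z^m$ in $(F(z)a)_i$ is
$$\sum_{|\mathcal I|=m,\ \mathcal I\ni i}b_{\mathcal I}\det(G_{\mathcal I,\cdot}\,W_{\mathcal I}).$$
Here $W_{\mathcal I}$ has columns $e_j$, $j\in\mathcal I$, with $e_i$ replaced by $a$. Each determinant has second moment $m!\det(W_{\mathcal I}^TW_{\mathcal I})\le m!\|a\|^2$. By orthogonality, the sum has second moment at most $m\,b_i^2Q(A)^{m-1}\|a\|^2$.

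For the second polynomial in (6), take $a=x/\|x\|$ and sum over $i$. For the third, sum over the columns $a$ of $B$, and over $i$ with weights $1/(b_i\operatorname{tr}B)$. Each gives $mQ(A)^m$. The first claim follows by homogeneity, and the second because the series equals $y(3-y)/(1-y)^2$. □

Call a polynomial map $\varphi$ from $\mathbb R^{N\times N}$ to a Euclidean space *rank-one affine* if $t\mapsto\varphi(Y+tX)$ is affine whenever $\operatorname{rank}X\le1$. The map $f$ has this property, since its entries are linear combinations of minors of $BY$.

**Proposition 4.1** *Let $\varphi$ be rank-one affine. Let $X_1,\dots,X_n$ be adapted matrices of rank at most one such that, for constants $s_k>0$,*
$$\mathbb E[\langle X_k,T\rangle^2\mid\mathcal F(k-1)]\le s_k^2\|T\|_F^2\quad\text{for all }T.$$
*Put $Y_k:=\sum_{j\le k}(X_j-\mathbb E[X_j\mid\mathcal F(j-1)])$, and let $v\ge\sum_ks_k^2$. Then*
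$$\mathbb P\Big(\max_{k\le n}\ \sup_{\|D\|_F^2\le v}\|\varphi(Y_k+D)\|>1\Big)\le e^{3/2}\,\mathbb E\|\varphi(\sqrt{5v}\,G)\|^2 .$$

*Proof* The map $\varphi$ is affine in each entry. With $\mathcal U$ ranging over sets of entries, we therefore have
$$\Phi_t[\varphi](Y):=\mathbb E\|\varphi(Y+\sqrt t\,G)\|^2=\sum_{\mathcal U}t^{|\mathcal U|}\|\partial_{\mathcal U}\varphi(Y)\|^2 .$$
This is nondecreasing and convex in $t\ge0$, with derivative $\Phi_t[\nabla\varphi](Y)$. The Cauchy–Schwarz inequality, applied to the Taylor expansion, gives for $a>0$
$$\|\varphi(Y+D)\|^2\le\Phi_a[\varphi](Y)\prod_{i,j}(1+D_{ij}^2/a).$$
Replacing $Y$ by $Y+\sqrt t\,G$ and averaging, we get
$$\Phi_t[\varphi](Y+D)\le e^{\|D\|_F^2/a}\,\Phi_{t+a}[\varphi](Y). \tag{8}$$
The same holds for $\nabla\varphi$, which is also affine in each entry.

Consider one step, with increment $X$, conditional mean $\bar X$ and constant $s$. Taking $T=\bar X$ shows that $\|\bar X\|_F\le s$. For fixed $Z$ we have $\varphi(Z+X)=\varphi(Z)+\partial_X\varphi(Z)$, where $\partial_X$ is the directional derivative. Hence
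$$\mathbb E\|\varphi(Z+X)\|^2\le\|\varphi(Z)\|^2+\partial_{\bar X}\|\varphi\|^2(Z)+s^2\|\nabla\varphi(Z)\|^2 .$$
Let $t>0$, put $Z=Y-\bar X+\sqrt t\,G$ with $G$ independent of $X$, and average. With $\psi(a):=\Phi_t[\varphi](Y-\bar X+a\bar X)$, this gives
$$\mathbb E\,\Phi_t[\varphi](Y+X-\bar X)\le\psi(0)+\psi'(0)+s^2\Phi_t[\nabla\varphi](Y-\bar X).$$

Shifting the Gaussian density shows that
$$e^{a^2\|\bar X\|_F^2/(2t)}\psi(a)=\mathbb E\big[\|\varphi(Z)\|^2e^{a\langle\bar X,G\rangle/\sqrt t}\big],$$
which is convex in $a$. Thus $\psi(0)+\psi'(0)\le e^{s^2/(2t)}\psi(1)$. By (8), the remaining term is at most $es^2\Phi_{t+s^2}[\nabla\varphi](Y)$. Since $1+e<4$, monotonicity and convexity in $t$ yield
$$\mathbb E\,\Phi_t[\varphi](Y+X-\bar X)\le e^{s^2/(2t)}\,\Phi_{t+4s^2}[\varphi](Y). \tag{9}$$

Now let $t_k:=v+4\sum_{j>k}s_j^2\in[v,5v]$. By (9),
$$\mathcal W_k:=\exp\Big(-\sum_{j\le k}\frac{s_j^2}{2v}\Big)\Phi_{t_k}[\varphi](Y_k)$$
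is a nonnegative supermartingale, and $\mathcal W_0\le\Phi_{5v}[\varphi](0)$. By (8), $\|\varphi(Y_k+D)\|^2\le e\,\Phi_v[\varphi](Y_k)\le e^{3/2}\mathcal W_k$ whenever $\|D\|_F^2\le v$. The maximal inequality for nonnegative supermartingales completes the proof. □

**Lemma 4.4** *Under Assumption 3.1, let $X:=\ell(n)\Delta\hat\Delta^T$ and $s^2:=500(\operatorname{tr}A)^2+2\nu^2$. Given $\mathcal F(n-1)$, we have $\|\mathbb EX-A\|_F\le b$ and $\mathbb E\langle X,T\rangle^2\le s^2\|T\|_F^2$ for all $T$.*

*Proof* Expand in orthonormal monomials:
$$q:=\tfrac12u^TAu=\operatorname{tr}A+\sum_{i<j}A_{ij}(\Delta_i\Delta_j+\hat\Delta_i\hat\Delta_j)+\sum_{i,j}A_{ij}\Delta_i\hat\Delta_j .$$
Thus $\mathbb E[q\Delta\hat\Delta^T]=A$ and $\mathbb Eq^2\le3(\operatorname{tr}A)^2$. Bessel's inequality, applied to the conditional mean of $\eta$, gives $\|\mathbb E[\eta\Delta\hat\Delta^T]\|_F\le b$.

By Bonami's lemma [23, Chap. 9], a polynomial $\pi$ of degree at most two in independent signs satisfies $\mathbb E\pi^4\le81(\mathbb E\pi^2)^2$. Hence $\mathbb E[q^2(\Delta^TT\hat\Delta)^2]\le243(\operatorname{tr}A)^2\|T\|_F^2$. Also $\mathbb E[\eta^2(\Delta^TT\hat\Delta)^2]\le\nu^2\|T\|_F^2$. Finally, $\ell^2\le2q^2+2\eta^2$. □

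For given $n$, let $w_0:=\prod_{j=1}^n(1-c(j))$ and $w_k:=c(k)\prod_{j=k+1}^n(1-c(j))$ for $1\le k\le n$. These weights sum to one. Let $h:=\|H(0)-A\|_F$.

**Theorem 4.1** *Let Assumption 3.1 hold, let $s$ be as in Lemma 4.4, and fix $g\neq 0$ and $0<\varepsilon\le1$. Then $H(n)^{-1}$ exists and is an $\varepsilon$-Newton gain, except with probability at most*
$$\frac{1280\operatorname{tr}A^{-2}}{\varepsilon^2}\Big(s^2\sum_{k=1}^nw_k^2+(b+w_0h)^2\Big).$$
*If $b=0$ and $c(k)=1/(k+1)$, the conclusion holds for all $H(m)$, $m\ge n$, simultaneously, except with probability at most*
$$\frac{1280\operatorname{tr}A^{-2}}{\varepsilon^2}\Big(\frac{4s^2}n+\frac{2h^2}{n^2}\Big).$$

*Proof* Take $X_k=w_k\ell(k)\Delta(k)\hat\Delta(k)^T$ and $s_k=w_ks$. Let $v$ be the expression in parentheses in the first bound. By (4) and Lemma 4.4, $H(n)-A=Y_n+D$ with $\|D\|_F\le b+w_0h\le\sqrt v$.

Put $y:=80vQ(A)/\varepsilon^2$. If $y\le1/16$, Proposition 4.1 and Lemmas 4.2 and 4.3 bound the failure probability by $3.5e^{3/2}y\le16y$. For larger $y$ the bound $16y$ is trivial. This proves the first claim.

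For the second, fix $p=2^jn$ with $j\ge0$. Take $X_k=\ell(k)\Delta(k)\hat\Delta(k)^T/p$ for $k\le2p$. For $p\le m<2p$,
$$H(m)-A=\frac p{m+1}\Big(Y_m+\frac{H(0)-A}p\Big).$$
The entries of $f$ are homogeneous, so $\|f(aY)\|\le\|f(Y)\|$ for $0\le a\le1$. The preceding argument therefore covers the whole block with $v=2s^2/p+h^2/p^2$. Summing over $j$ gives the claim. □

### 4.2 Analysis of Algorithm HD

**Proposition 4.2** *Under Assumption 2.1, Algorithm HD returns an $\varepsilon$-Newton gain with probability at least $3/4$ if $n\ge256\sigma^2Q(A)/(\delta^4\varepsilon^2)$. Its symmetric version does so if $n\ge1024\sigma^2S(A)/(\delta^4\varepsilon^2)$.*

*Proof* The first claim follows from (5), Lemmas 4.2 and 4.3, and Markov's inequality.

For the second, let $\tau=\sigma/(\delta^2\sqrt n)$, $Y=\tau(G+G^T)/2$ and $\tilde Y=B^{1/2}YB^{1/2}$. The Chevet–Gordon inequality [24, Proposition 10.1] states that $\mathbb E\|T_1GT_2\|\le\|T_1\|\|T_2\|_F+\|T_1\|_F\|T_2\|$. Hence $\mathbb E\|\tilde Y\|\le2\tau\sqrt{S(A)}\le\varepsilon/16$. Also $\|B\|\,\mathbb E\|B^{1/2}Yx\|^2\le\tau^2S(A)\|x\|^2$. With probability at least $3/4$, therefore,
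$$\|\tilde Y\|\le\varepsilon/2,\qquad\|B\|^{1/2}\|B^{1/2}Yx\|\le\varepsilon\|x\|/2 .$$
On this event $K$ is similar to $\tilde K:=(I+\tilde Y)^{-1}\tilde Y$, which has norm at most $\varepsilon$. Moreover,
$$K^tx=B^{1/2}\tilde K^{t-1}(I+\tilde Y)^{-1}B^{1/2}Yx,\qquad A^{1/2}(BY)^mB=\tilde Y^mB^{1/2}.$$
Together with Lemma 4.1, these identities give (3). □

### 4.3 Lower Bounds

Fix a procedure that uses $n$ simulations under Assumption 2.1. Let $\mu:=\operatorname{tr}\Lambda^{-1}$, so that $S=\mu/\lambda_1$. For $0<\beta\le1/8$, set
$$\tau=\tau_\beta:=\min\Big\{\frac{\beta\sigma}{2\delta^2\sqrt n},\ \frac1{4\sqrt Q}\Big\}.$$
Take $g=\lambda_1e_1$. For $\omega\in\{\pm1\}^N$, define $p:=\tau\Lambda^{-1}\omega$, $T_\omega:=I+pe_1^T$ and
$$A_\omega:=T_\omega^T\Lambda T_\omega=\Lambda+\tau(\omega e_1^T+e_1\omega^T)+\tau^2\mu\,e_1e_1^T .$$
Since $\|p\|\le1/4$, the singular values of $T_\omega$ lie in $[3/4,5/4]$. The min–max principle then gives $A_\omega\in\mathcal A$.

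Let $D:=\operatorname{diag}(0,\lambda_2^{-1},\dots,\lambda_N^{-1})$ and $y_\omega:=e_1-\tau D\omega$. Then $T_\omega y_\omega=(1+p_1)e_1$, and so
$$A_\omega^{-1}=D+\frac{y_\omega y_\omega^T}{\lambda_1(1+p_1)^2},\qquad x_\omega:=A_\omega^{-1}g=\frac{y_\omega}{(1+p_1)^2}. \tag{10}$$
We draw $\omega$ uniformly and run the procedure on $A_\omega$. Let $\mathcal D$ denote its data, including its internal randomness.

**Lemma 4.5** *On an enlarged probability space there is a uniform $\zeta\in\{\pm1\}^N$, independent of $\mathcal D$, with $\mathbb P(\zeta_i\ne\omega_i)\le\beta$ for every $i$.*

*Proof* Flipping $\omega_i$ changes $J(\vartheta)$ by $\pm2\tau\vartheta_1\vartheta_i$. By the chain rule, the relative entropy between the two laws of $\mathcal D$ is at most $32n\tau^2\delta^4/\sigma^2\le8\beta^2$. By Pinsker's inequality, their total variation distance is at most $2\beta$. Hence $\mathbb E\,|\mathbb E[\omega_i\mid\mathcal D,(\omega_j)_{j\ne i}]|\le2\beta$. By Jensen's inequality, $m_i:=\mathbb E[\omega_i\mid\mathcal D,(\omega_j)_{j<i}]$ also satisfies $\mathbb E|m_i|\le2\beta$.

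If $\omega_im_i>0$, use a fresh coin to set $\zeta_i=-\omega_i$ with probability $|m_i|/(1+|m_i|)$. In all other cases set $\zeta_i=\omega_i$. Given $\mathcal D$, the earlier $\omega_j$ and the earlier coins, $\zeta_i$ is a uniform sign. Further, $\mathbb P(\zeta_i\ne\omega_i)=\mathbb E|m_i|/2$. □

We say that the procedure *guarantees* a property if its output $M$ has that property with probability at least $3/4$ for every $A\in\mathcal A$ and $g\ne0$.

**Proposition 4.3** *Let $\tau=\tau_{1/8}$.*

(i) *If the procedure guarantees $\|Kx\|\le\varepsilon\|x\|$, then $\tau^2Q\le128\varepsilon^2$.*

(ii) *If it guarantees $M=M^T$ and $r(M)\le r_0$, where $r_0<1$, then $\tau^2S\le25r_0^2/(1-r_0^2)$.*

(iii) *If it guarantees $M=M^T$ and $R(M)\le R_0$, where $1\le R_0<\infty$, then $\tau^2S\le1280R_0$.*

*Proof* For (i) and (ii), let $\omega'$ be the first sign vector for which $M$ has the stated property, or a fixed vector if there is none. Primes will denote the quantities attached to $\omega'$. Since $\omega'$ depends only on $\mathcal D$, Lemma 4.5 gives $\mathbb P(\omega'_i\ne\omega_i)\ge3/8$. For any positive weights $\pi_i$, it follows that
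$$\sum_{i:\,\omega_i'\ne\omega_i}\pi_i\ge\frac18\sum_i\pi_i \tag{11}$$
with probability at least $2/7>1/4$. So there is an outcome at which (11) holds and $M$ has the property for both $A_\omega$ and $A_{\omega'}$.

(i) Take $\pi_i=\lambda_i^{-2}$, so that $\|p-p'\|^2\ge\tau^2Q/2$. We have $Kx=x-Mg$, and $\|x_\omega\|,\|x_{\omega'}\|\le2$ by (10). Hence $\rho:=\|x_\omega-x_{\omega'}\|\le4\varepsilon$.

The first coordinate of $x_\omega$ is $a=(1+p_1)^{-2}\ge16/25$, which gives $|p_1-p_1'|\le|a-a'|\le\rho$. Let a bar denote the remaining coordinates, so that $\bar x_\omega=-a\bar p$. Then
$$\|\bar p-\bar p'\|\le\tfrac{25}{16}\big(\|\bar x_\omega-\bar x_{\omega'}\|+\tfrac14|a-a'|\big)\le\sqrt3\,\rho .$$
Thus $\|p-p'\|\le8\varepsilon$, which proves (i).

(ii) Take $\pi_i=1/(\lambda_1\lambda_i)$. For both matrices, $(1-r_0)A^{-1}\preceq M\preceq(1+r_0)A^{-1}$. Hence every eigenvalue $\gamma$ of $A_\omega^{-1}A_{\omega'}$ satisfies $\gamma+\gamma^{-1}-2\le4r_0^2/(1-r_0^2)$. These are also the eigenvalues of $E^TE$, where
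$$E:=\Lambda^{1/2}T_{\omega'}T_\omega^{-1}\Lambda^{-1/2}=I+qe_1^T,\qquad q:=\frac{\Lambda^{1/2}(p'-p)}{\sqrt{\lambda_1}\,(1+p_1)}.$$
At most two of them differ from one. Since $1+q_1>0$,
$$\frac{8r_0^2}{1-r_0^2}\ge\sum_\gamma(\gamma+\gamma^{-1}-2)=\|E-E^{-T}\|_F^2=\Big\|qe_1^T+\frac{e_1q^T}{1+q_1}\Big\|_F^2\ge\|q\|^2 .$$
By (11), $\|q\|^2\ge8\tau^2S/25$, which proves (ii).

(iii) If $\tau\mu<5$, then $\tau^2S\le\tau^2\mu^2<25$. So assume $\tau\mu\ge5$. By Lemma 4.5 and Markov's inequality, $\sum_i\omega_i\zeta_i/\lambda_i\ge\mu/2$ with probability at least $1/2$. On that event,
$$-y_\omega^T\zeta=\tau\sum_i\omega_i\zeta_i/\lambda_i-(1+p_1)\zeta_1\ge\tau\mu/4 .$$
As $\zeta$ is independent of $M$, the event $\{M\succ0,\ \zeta^TM\zeta>5\operatorname{tr}M\}$ has probability at most $1/5$. Since $1/2+1/5+1/4<1$, some outcome lies in the first event, avoids the second, and has the guaranteed property.

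At this outcome $R(M)<\infty$ forces $M\succ A_\omega^{-1}/2$. By (10),
$$5\operatorname{tr}M\ge\zeta^TM\zeta\ge\frac{(y_\omega^T\zeta)^2}{4\lambda_1}\ge\frac{\tau^2S\mu}{64}.$$
On the other hand, multiplying (2) by $M^{-1}$ and taking traces gives $2\operatorname{tr}(A_\omega V)=\operatorname{tr}M+\operatorname{tr}(M^{-1}V)$. Hence $\operatorname{tr}M\le2R_0\operatorname{tr}A_\omega^{-1}\le4R_0\mu$, which proves (iii). □

For descent gains, eigenvalues no longer control the norm. The next lemma is a substitute.

**Lemma 4.6** *Let $W$ be a real matrix with $W+W^T\succeq0$. If $\|(W-I)^m\|\le\Xi$ for all $m\ge0$, where $\Xi\ge e$, then $\|W\|\le15\log\Xi$.*

*Proof* The entire function $\Psi(z):=\exp(-z^2W)$ has norm at most one for real $z$. Expanding in powers of $W-I$ gives
$$\|\Psi(z)\|\le\Xi\, e^{|z|^2-\operatorname{Re}(z^2)}=\Xi\, e^{2(\operatorname{Im}z)^2}.$$
Let $a:=(\frac12\log\Xi)^{1/2}$. The three-lines theorem, applied on each side of the real axis, gives $\|\Psi(z)\|\le e^{4a|\operatorname{Im}z|}$ for $|\operatorname{Im}z|\le a$. Thus $\|\Psi\|\le e^2$ on the circle $|z|=1/(2a)\le a$. Cauchy's estimate for the coefficient of $z^2$ yields $\|W\|\le4a^2e^2\le15\log\Xi$. □

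**Proposition 4.4** *Let $L:=\frac{15}2\log(8N\kappa)$ and $\beta:=1/(32000L)$. If the procedure guarantees a descent gain with $R(M)\le5/4$, then $\tau_\beta^2S\le648L$.*

*Proof* If $M$ is an invertible descent gain, let $H_s\succeq0$ be the symmetric part of $M^{-1}$. Otherwise let $H_s:=0$. We use three events.

The first is the guaranteed event, which has probability at least $3/4$. On it, write $A=A_\omega$ and $W:=B^{1/2}M^{-1}B^{1/2}$. Lemma 4.1 gives
$$\sum_{m\ge0}\|(W-I)^mB^{1/2}\|_F^2\le\tfrac54\operatorname{tr}B .$$
Hence $\|(W-I)^m\|^2\le\frac54\|A\|\operatorname{tr}B\le8N\kappa$, and Lemma 4.6 shows that $H_s\preceq LA$. The term $m=1$ is at most $\frac14\operatorname{tr}B$. By the Cauchy–Schwarz inequality,
$$\|H_s^{1/2}B\|_F^2=\operatorname{tr}(BW)\ge\tfrac12\operatorname{tr}B\ge\mu/4 .$$
Insert (10), and use $y_\omega^TH_sy_\omega\le L\lambda_1(1+p_1)^2$ and $\|y_\omega\|^2\le2(1+p_1)^2$. This gives
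$$\mu/4\le2\|H_s^{1/2}D\|_F^2+4L/\lambda_1 . \tag{12}$$

The second event is
$$y_\zeta^TA_\omega y_\zeta=\lambda_1(1+p_1)^2+\tau^2\sum_{i\ge2}\frac{(\omega_i-\zeta_i)^2}{\lambda_i}\le2\lambda_1+100\beta\tau^2\mu . \tag{13}$$
By Lemma 4.5 and Markov's inequality, it has probability at least $24/25$.

The third event is
$$y_\zeta^TH_sy_\zeta\ge\tfrac1{20}\tau^2\|H_s^{1/2}D\|_F^2 . \tag{14}$$
Given $\mathcal D$, the left side has the law of $\|\sum_i\zeta_ia_i\|^2$, where $a_1=H_s^{1/2}e_1$ and $a_i=\tau H_s^{1/2}De_i$ for $i\ge2$. Its mean is $\sum_i\|a_i\|^2$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, (14) has probability at least $(19/20)^2/3>0.3$.

Since $0.3>1/4+1/25$, the three events intersect. Multiply (12) by $\tau^2$, and use (14), $H_s\preceq LA$, (13) and $\tau\le\lambda_1/4$. We obtain
$$\tau^2\mu/4\le40L(2\lambda_1+100\beta\tau^2\mu)+L\lambda_1=81L\lambda_1+\tau^2\mu/8 .$$
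Thus $\tau^2\mu/\lambda_1\le648L$. □

**Theorem 4.2** *Under Assumption 2.1, for every $\Lambda$ and $0<\varepsilon\le1/50$,*
$$c\,\frac{\sigma^2Q}{\delta^4\varepsilon^2}\le n_{\rm all}(\varepsilon)\le C\Big(\frac{\sigma^2Q}{\delta^4\varepsilon^2}+N^2\Big),$$
$$c\,\frac{\sigma^2S}{\delta^4\varepsilon^2}\le n_{\rm sym}(\varepsilon)\le C\Big(\frac{\sigma^2S}{\delta^4\varepsilon^2}+N^2\Big),$$
$$c\,\frac{\sigma^2S}{\delta^4\log^3(8N\kappa)}\le n_{\rm desc}(\varepsilon)\le n_{\rm sym}(\varepsilon).$$
*If $\sigma\ge\delta^2\operatorname{tr}\Lambda$, the terms $N^2$ can be dropped. In that case Algorithm SM, with $\theta(n)\equiv0$, $H(0)=\lambda_1I$ and $c(n)=1/(n+1)$, attains the order of $n_{\rm all}(\varepsilon)$.*

*Proof* On $\mathcal A$ we have $Q(A)\le4Q$ and $S(A)\le4S$. The first two upper bounds follow from Proposition 4.2, since rounding the budget adds at most $16N^2$ simulations. The third holds because a symmetric $M$ with $r(M)<1$ is positive definite.

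For $\varepsilon\le1/50$, both $128\varepsilon^2$ and $25\varepsilon^2/(1-\varepsilon^2)$ are below $1/16$. As $S\ge Q$, parts (i) and (ii) of Proposition 4.3 each exclude $\tau=1/(4\sqrt Q)$. Hence $\tau^2=\sigma^2/(256\delta^4n)$, and the first two lower bounds follow.

Proposition 4.4 gives either $n\ge c\sigma^2S/(\delta^4L^3)$ or $S\le CLQ$. In the latter case, the third lower bound follows from $n_{\rm desc}\ge n_{\rm all}$.

Finally, let $\sigma\ge\delta^2\operatorname{tr}\Lambda$. Hölder's inequality gives $\sigma^2Q/\delta^4\ge(\operatorname{tr}\Lambda)^2Q\ge N^3$. In Theorem 4.1 we have $b=0$, $w_k=1/(n+1)$ and $s^2+h^2\le C\sigma^2/\delta^4$. So $C\sigma^2Q/(\delta^4\varepsilon^2)$ iterations suffice. □

*Remark 4.1* The source of the gap appears in the second-order term of $(A+Y)^{-1}$. For $Y=\tau G$ one has $\mathbb E[YBY]=\tau^2B$. For the symmetric part of $\tau G$ one has instead $\frac{\tau^2}2(B+(\operatorname{tr}B)I)$, which is comparable to $\lambda_1$ once $\tau^2S$ is of order one. The antisymmetric part of the estimate, which $\Gamma$ discards, cancels the trace term.

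*Remark 4.2* Our results concern the gain available after a given budget, when it is then held fixed. They do not give global convergence without $\Gamma$ on nonconvex objectives. Nor do the lower bounds apply to other uses of the data, such as iterate averaging [25]. The lower bound on $n_{\rm all}$ uses the middle condition in (3). We have not proved it for $r(M)$ or $R(M)$ alone.

## 5 An Example

Let $N\ge2$ and $\Lambda=\operatorname{diag}(N^{-1/2},1,\dots,1)$, so that the objective has one shallow direction of unknown orientation. Then $Q=2N-1$ and $S\ge N^{3/2}$.

Scalar gains need no simulations. On $\mathcal A$, the gain $I/2$ has $r\le1-1/(4\sqrt N)$. Solving (2) shows that the gain $2\sqrt N\,I$ has $R\le4\sqrt N$.

**Corollary 5.1** *For this $\Lambda$, let Assumption 2.1 hold with $\sigma\ge\delta^2N$. Consider a budget of $n=\alpha N\sigma^2/\delta^4$ simulations, where $\alpha$ exceeds a suitable absolute constant.*

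(i) *Algorithm SM, set up as in Theorem 4.2, guarantees $r(M)\le C/\sqrt\alpha$ and $R(M)\le1+C/\alpha$.*

(ii) *Any guarantee $r(M)\le r_0$ for a symmetric gain has $r_0\ge1-C\alpha/\sqrt N$. Any guarantee $R(M)\le R_0$ for a symmetric gain, with $R_0\ge1$, has $R_0\ge c\sqrt N/\alpha$.*

(iii) *No procedure guarantees a descent gain with $R(M)\le5/4$ unless $\alpha\ge c\sqrt N/\log^3N$.*

*Proof* Part (i) is Theorem 4.1 with $\lfloor n/3\rfloor$ iterations and $\varepsilon=C/\sqrt\alpha$. For the other parts, $\tau_\beta^2=\beta^2/(4\alpha N)$, so $\tau_\beta^2S\ge\beta^2\sqrt N/(4\alpha)$. Now apply Propositions 4.3 and 4.4. □

For fixed $\alpha$ and large $N$, symmetric gains therefore do no better in order than scalar ones, under either criterion. The gap does not require an isolated eigenvalue. For $\lambda_i=(i/N)^{1/2}$, the ratio $S/Q$ is of order $\sqrt N/\log N$.

## 6 Conclusions

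For quadratic objectives with Gaussian noise and small perturbations, we found the minimax simulation budget for learning a Newton gain, with and without symmetry. The Sherman–Morrison recursion of [4], with averaging step-sizes, is optimal before its projection step. Requiring symmetry multiplies the budget by a factor of order $\|A^{-1}\|\operatorname{tr}A^{-1}/\operatorname{tr}A^{-2}$, which can reach order $\sqrt N$. At fixed accuracy, requiring descent costs the same up to logarithmic factors.

Our constants have not been optimized, and experiments are needed to find the dimensions at which the gap becomes visible. It would also be useful to design a safeguard for nonconvex objectives that does not force the gain itself to be a descent gain.
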